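# LINEAR FRACTIONAL PROGRAMMING WITHOUT CHANGE OF CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

This paper concerns the number of linear problems that must be solved in order to maximize a ratio of two linear functions. A. Charnes and W. W. Cooper [1] showed that two are enough when the feasible set is a bounded polyhedron. Their transformation adds a row and a column to the constraint matrix, and in general it preserves neither network structure nor integrality restrictions. For such problems one wants a reduction in which only the functional varies.

J. R. Isbell and W. H. Marlow [5] and W. Dinkelbach [4] gave a reduction of this kind. It uses the *parametric* functionals, numerator minus a multiple of the denominator. N. Megiddo [7] obtained strongly polynomial bounds by simulating the internal operations of the linear solver. When the solver is used only for its answers, the known results for $n$ zero-one variables are as follows. With integer coefficients bounded by $U$, $O(\log(nU))$ linear problems suffice [6, 9]. For arbitrary coefficients, T. Radzik's polynomial bound [9] was reduced to $O(n^2\log n)$ by Wang, Yang and Zhang [10], and then to $O(n\log n)$ by Dadush, Koh, Natura and Végh [3]. The argument of [3] gives $O(n\log(n\Delta))$ for integer variables between $0$ and $\Delta$. These methods, like the later acceleration in [2], use only parametric functionals.

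Our objective is to extend the reduction of [1] to problems whose constraints must be left as they are, and to find the least number of linear problems that it then requires. The denominator is assumed positive on the feasible set. When its coefficients are nonnegative, we give a deterministic procedure that solves

$$O\left(\frac{n\log(n\Delta)}{\log n}\right)$$

linear problems, with polynomial work between them. This saves a factor $\log n$ on the bound just mentioned, and there is a corresponding saving in terms of $U$. The sign condition on the coefficients can be dropped for the polyhedra of [1] with integral constraint data, where $\Delta$ bounds the minors.

For $n\ge3$ and $\Delta\ge n^2$ we prove that the bound has the best possible order, even among randomized procedures. In the same range we show that no parametric method can achieve the saving, and that for general sets of integer points the sign condition cannot be omitted. The device that produces the saving is to give different variables different values of the parameter.

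## LINEAR FRACTIONAL MODELS WITH FIXED CONSTRAINTS

We consider the problem

$$\text{(1.1)}\qquad \text{maximize}\quad R(x)\equiv\frac{c^Tx+\alpha}{d^Tx+\beta}\qquad\text{subject to}\quad x\in X,$$

where $X$ is a finite nonempty subset of $\mathbb R^n$, $n\ge2$, on which the denominator is positive. The optimal value is denoted by $\rho^*$. A bounded polyhedron is included by taking for $X$ its vertices, since $R$ attains its maximum at one of them.

It is assumed that $X$ has *height* at most $\Delta$, a known positive integer. This means that for each $x\in X$ there is an integer $t$ with

$$\text{(1.2)}\qquad 1\le t\le\Delta,\qquad tx\in\{0,1,\dots,\Delta\}^n.$$

In particular, each nonzero coordinate lies between $1/\Delta$ and $\Delta$.

To *solve a linear program over $X$* is to submit a vector $w$ and receive some point of $X$ that maximizes $w^Tx$. No other access to $X$ is assumed.

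When the coefficients $c,d,\alpha,\beta$ are integers, let $U\ge1$ bound their absolute values. For unrestricted real coefficients put $U=\infty$. Both cases are covered by the number

$$\text{(1.3)}\qquad q\equiv\text{the least positive integer such that } q=n \text{ or } (n\Delta)^q\ge U.$$

By appending a coordinate equal to $1$ we may take $\alpha=\beta=0$. This preserves (1.2) and affects the bounds below only by constant factors. We write $c(x)$ and $d(x)$ for $c^Tx$ and $d^Tx$, and $P(\lambda)$ for the linear program with $w=c-\lambda d$. The optimal value of $P(\lambda)$ has the sign of $\rho^*-\lambda$.

Suppose now that $d\ge0$, and put

$$\text{(2.1)}\qquad K=16+\lceil q^{1/3}\rceil,\qquad Q=Kn\Delta^2.$$

Divide the indices $j$ with $d_j>0$ into groups $G_1,\dots,G_m$ as follows. Let $e_g$ be the least positive $d_j$ not yet assigned, and set

$$\text{(2.2)}\qquad G_g=\{j:\ e_g\le d_j<Qe_g\}.$$

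Then $e_{g+1}\ge Qe_g$ and $m\le n$. The *rank* $g(x)$ of a point $x\in X$ is the largest $g$ such that $x_j>0$ for some $j\in G_g$. It exists because $d(x)>0$.

**LEMMA 1:** If $x\in X$ has rank $g$, then

(i) $e_g/\Delta\le d(x)\le n\Delta Qe_g$;

(ii) the groups $G_1,\dots,G_{g-2}$ contribute at most $d(x)/K$ to $d(x)$;

(iii) $d(z)\ge Kd(x)$ for each $z\in X$ of rank at least $g+2$.

**PROOF:** Part (i) follows from (1.2) and (2.2). Each coefficient concerned in (ii) is less than $Qe_{g-2}\le e_g/Q$. The contribution is therefore at most $n\Delta e_g/Q=e_g/(K\Delta)\le d(x)/K$. For (iii), part (i) gives

$$d(z)\ge Q^2e_g/\Delta=Kn\Delta Qe_g\ge Kd(x).\qquad\text{Q.E.D.}$$

We next describe a *step*, which uses two linear programs. It operates on numbers $a<\bar a$ and a set $S\subseteq\{1,\dots,m\}$ such that

$$\text{(3.1)}\qquad a\le\rho^*\le\bar a,\qquad\text{and}\qquad g(z)\in S\ \text{ whenever } z\in X,\ R(z)>a.$$

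Let $I=\bar a-a$ and $s=|S|$. If $s\ge3K$, the step is called *graded*, and we put

$$\tau(g)=\frac{|\{g'\in S:\ g'\le g\}|}{s},\qquad 0\le g\le m.$$

If $s<3K$, the step is called *plain*, and we put $\tau\equiv0$. In either case, solve the linear program with

$$\text{(3.2)}\qquad w_j=c_j-\bigl(a+I\tau(g)\bigr)d_j\quad(j\in G_g),\qquad w_j=c_j\quad(d_j=0).$$

Let $x$ be the point received, and set

$$\mu=\max\{a,R(x)\},\qquad \mu'=\mu+4I/K.$$

Then solve $P(\mu')$. There are two outcomes.

*Success:* $\rho^*\le\mu'$. Replace $(a,\bar a)$ by $(\mu,\mu')$.

*Failure:* $\rho^*>\mu'$. Replace $a$ by $\mu'$. If the step is graded, also put $g_0=g(x)$ when $w^Tx>0$ and $g_0=0$ otherwise. List $S$ in increasing order and delete its members in the positions

$$\text{(3.3)}\qquad s\tau(g_0)+2,\ \dots,\ s\tau(g_0)+1+\lceil s/K\rceil.$$

**LEMMA 2:** The positions (3.3) exist, and every step preserves $a<\bar a$ and (3.1).

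**PROOF:** The assertions about the interval are immediate, and $a$ does not decrease. Only the deletion in a graded failure needs justification. Using the values of $a$, $I$ and $S$ before the step, define for $z\in X$

$$f(z)=\frac{R(z)-a}{I}\le1,\qquad T(z)=\frac1{d(z)}\sum_g\tau(g)\sum_{j\in G_g}d_jz_j\ge0.$$

Then

$$\text{(3.4)}\qquad w^Tz=I\,d(z)\bigl(f(z)-T(z)\bigr).$$

The number $T(z)$ is a weighted average of values $\tau(g)$ with $g\le g(z)$. The function $\tau$ is nondecreasing, lies in $[0,1]$, and has increments at most $1/s$. Hence, by Lemma 1(ii),

$$\text{(3.5)}\qquad \tau(g(z))-\frac1s-\frac1K\le T(z)\le\tau(g(z)).$$

Let $f_0=(\mu-a)/I=\max\{0,f(x)\}$. We claim that

$$\text{(3.6)}\qquad \tau(g_0)\le f_0+\frac1s+\frac1K,$$

$$\text{(3.7)}\qquad f(z)\le\tau(g(z))+\frac1K\quad\text{whenever } g(z)\ge g_0+2.$$

If $w^Tx\le0$, then $\tau(g_0)=0$ and $f(z)\le T(z)$ for all $z$, so both claims hold. If $w^Tx>0$, then $f(x)>T(x)$, and (3.5) gives (3.6). For $z$ as in (3.7), the optimality of $x$, (3.4) and Lemma 1(iii) give

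$$d(z)\bigl(f(z)-T(z)\bigr)\le d(x)\bigl(f(x)-T(x)\bigr)\le d(x)\le d(z)/K,$$

and (3.7) follows from (3.5).

Let $p$ be the last position in (3.3). By (3.6) and $s\ge3K$,

$$\frac ps\le\tau(g_0)+\frac2s+\frac1K\le f_0+\frac3s+\frac2K\le f_0+\frac3K.$$

In a failure $\mu'<\rho^*\le\bar a$, so that $f_0+4/K<1$. Thus $p<s$, and the positions exist.

Every deleted rank is at least $g_0+2$. If $z$ has such a rank, (3.7) yields $f(z)\le p/s+1/K\le f_0+4/K$. This says that $R(z)\le\mu'$, which is the new value of $a$. Q.E.D.

A success shortens the interval by the factor $4/K$. The next lemma bounds the failures over an entire computation.

**LEMMA 3:** Consider a sequence of steps during which $a$ never decreases and $S$ is altered only by the steps themselves. The number of failures is at most

$$K\ln n+3K(1+K\ln Q).$$

**PROOF:** Initially $s\le n$. A graded failure requires $s\ge3K$ and multiplies $s$ by at most $1-1/K$. There are therefore at most $K\ln n$ graded failures.

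From the first plain step onward, $S$ is a fixed set of fewer than $3K$ ranks. In a plain failure, $x$ solves $P(a)$ and $\rho^*>a$. Hence $0<R(x)-a\le I$ and $g(x)\in S$. The corresponding point $z$ of any later plain failure has $R(z)>R(x)+4I/K$. The optimality of $x$ in $P(a)$ then gives

$$\frac{d(x)}{d(z)}\ge\frac{R(z)-a}{R(x)-a}\ge1+\frac4K.$$

By Lemma 1(i), the denominators of points of one rank differ by a factor of at most $n\Delta^2Q\le Q^2$. Since $\ln(1+4/K)\ge2/K$, each rank accounts for at most $1+K\ln Q$ plain failures. Q.E.D.

We also need a version of the lemma of M. Goemans that is used in [3] and [9].

**LEMMA 4:** Let $\varphi$ be a linear function, and let $z^1,\dots,z^N\in X$ satisfy $0<\varphi(z^{i+1})\le\varphi(z^i)/(3n\Delta^2)$ for $i<N$. Then $N<2n$.

**PROOF:** Suppose $N\ge2n$, and put $M=3n\Delta$. The integer vectors $y^i=t_iz^i$ of (1.2) satisfy $0<\varphi(y^{i+1})\le\varphi(y^i)/M$. Consider the $M^{2n}$ sums

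$$\sum_{i=1}^{2n}k_iy^i,\qquad k_i\in\{0,\dots,M-1\}.$$

They have distinct values of $\varphi$, since $\varphi(y^i)>(M-1)\sum_{l>i}\varphi(y^l)$. But they are integer vectors with coordinates in $[0,2nM\Delta)$, and there are only $(2nM\Delta)^n<M^{2n}$ such vectors. Q.E.D.

The complete procedure can now be given. Obtain any point of $X$ by submitting $w=0$, let $a_1$ be its ratio, and put $S=\{1,\dots,m\}$. For $i=1,2,\dots$, perform the following *phase*, carrying $S$ over from one phase to the next.

(A) Solve $P(a_i)$, obtaining $x^i$. Put $\delta_i=R(x^i)-a_i$. If $\delta_i=0$, stop and report $x^i$.

(B) Solve $P(a_i+K\delta_i)$. If $\rho^*>a_i+K\delta_i$, put $a_{i+1}=a_i+K\delta_i$ and end the phase.

(C) Otherwise put $a=a_i+\delta_i$ and $\bar a=a_i+K\delta_i$. Perform steps until four have succeeded, and let $a_{i+1}$ be the resulting value of $a$.

**THEOREM 1:** If

(i) $X$ has height at most $\Delta$, and

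(ii) $d\ge0$, $\beta\ge0$, and the denominator is positive on $X$,

then the procedure finds an optimal solution of (1.1) after solving

$$\text{(4.1)}\qquad O\left(\frac{q\log(n\Delta)}{\log(1+q)}\right)$$

linear programs over $X$. Apart from sorting the $d_j$, it uses $O(n)$ arithmetic operations and comparisons per program. For rational data, all numbers computed have polynomial length.

**PROOF:** Throughout, $a_i\le\rho^*$, so that $\delta_i\ge0$. If $\delta_i=0$, the value of $P(a_i)$ is zero and $x^i$ is optimal. The lower estimates of $\rho^*$ never decrease, so (3.1) holds whenever (C) is entered, and Lemma 3 applies to all the steps together. In particular, every phase ends.

A phase that does not stop has $a_{i+1}\ge R(x^i)$. Since $R(x^{i+1})\ge a_{i+1}$, the optimality of $x^i$ in $P(a_i)$ gives

$$\text{(4.2)}\qquad (a_{i+1}-a_i)\,d(x^{i+1})\le\delta_i\,d(x^i).$$

Thus $d(x^{i+1})\le d(x^i)$ always, and $d(x^{i+1})\le d(x^i)/K$ if the phase ends in (B). If it ends in (C), then $K\ge16$ gives

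$$\rho^*-a_{i+1}\le(4/K)^4K\delta_i\le\delta_i/K\le(\rho^*-a_i)/K.$$

In both cases the numbers $E_i=(\rho^*-a_i)d(x^i)$ satisfy $E_{i+1}\le E_i/K$.

Let $\varphi(x)=\rho^*d(x)-c(x)=(\rho^*-R(x))d(x)$. From $a_i\le R(x^i)\le a_{i+1}$ and $d(x^{i+1})\le d(x^i)$ we have $E_{i+1}\le\varphi(x^i)\le E_i$. Therefore

$$\text{(4.3)}\qquad \varphi(x^{i+l})\le K^{1-l}\varphi(x^i),\qquad l\ge1.$$

If $\varphi(x^i)=0$, the procedure stops no later than phase $i+1$. Apply Lemma 4 to every $l$-th point with $\varphi>0$, where $l=1+\lceil\log(3n\Delta^2)/\log K\rceil$. It follows that there are $O(n\log(n\Delta)/\log K)$ phases.

If $q<n$, the coefficients are integers and $U\le(n\Delta)^q$. For a fixed optimal $x^*$ and any $x\in X$,

$$d(x^*)\varphi(x)=c(x^*)d(x)-c(x)d(x^*).$$

By (1.2), this number is either zero or between $\Delta^{-2}$ and $2(n\Delta U)^2$. So (4.3) limits the number of phases to $O(q\log(n\Delta)/\log K)$. This bound therefore holds for every $q$.

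A phase uses at most ten programs, apart from its failures. By Lemma 3 the failures use $O(K^2\log Q)=O(q^{2/3}\log(n\Delta))$ programs in all. Both contributions are within (4.1).

The count of arithmetic operations follows from (3.2) and (3.3). Each endpoint is a linear combination of ratios $R(x)$ already encountered. Its coefficients have powers of $K$ as denominators, and their lengths grow by $O(\log K)$ per update. All lengths are thus polynomial. Q.E.D.

When the constraints are those of [1], slack variables remove the restriction on signs.

**THEOREM 2:** Let $A$ and $b$ be integral, and let $\Pi=\{x:\ Ax\le b,\ x\ge0\}$ be nonempty and bounded. Let $c,d,\alpha,\beta$ be any real coefficients for which the denominator does not vanish on $\Pi$.

(i) If all minors of $(A,b)$ are at most $\Delta$ in absolute value, then $R$ can be maximized on $\Pi$ by finding optimal vertices of $O(n\log(n\Delta)/\log n)$ linear programs, each with feasible set $\Pi$.

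(ii) If $\Pi$ contains integer points, and all variables and slacks are at most $\Delta$ at these points, then $R$ can be maximized over them by solving $O(n\log(n\Delta)/\log n)$ integer linear programs with the same constraints.

In both cases two preliminary linear programs over $\Pi$ are used, and a basic dual optimum is required from the second.

**PROOF:** The first program supplies a point of $\Pi$, and hence the sign of the denominator. Negating numerator and denominator if necessary, make this sign positive. The second program minimizes the denominator. Its basic dual optimum gives an identity

$$d^Tx+\beta=\beta'+u^T(b-Ax)+v^Tx,\qquad\beta'>0,\quad u\ge0,\quad v\ge0,$$

in which at most $n$ entries of $u$ are nonzero. Append the corresponding slacks to $x$ as new coordinates.

The dimension is now at most $2n$, and the denominator has nonnegative coefficients. The height is at most $\Delta$, by Cramer's rule in case (i) and by hypothesis in case (ii). A linear functional of the enlarged vector is, up to a constant, a linear functional of $x$. Theorem 1 therefore applies with $U=\infty$. Q.E.D.

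**REMARK 1:** For zero-one variables and a denominator as in Theorem 1, $O(n)$ programs suffice. If the coefficients are integers of at most $L$ bits, with $L\ge(\log n)^2$, then $O(L/\log(1+L))$ programs suffice. The corresponding bounds of [3] and [6] are $O(n\log n)$ and $O(L)$.

**REMARK 2:** Suppose that $X$ has height at most $\Delta$ and that the denominator is positive on $X$ but has coefficients of both signs. Take $K=2$, and replace the steps in (C) by one bisection of $[a_i+\delta_i,\ a_i+2\delta_i]$. Then $\rho^*-a_{i+1}\le\delta_i/2$ in that case, and the count of phases is proved as before. Thus $O(q\log(n\Delta))$ programs suffice, all with functionals in the span of $c$ and $d$. This is essentially the method of [3].

## LOWER BOUNDS FOR THE NUMBER OF PROGRAMS

We now allow any procedure that knows $n$, $\Delta$ and the coefficients, and learns about $X$ only by solving linear programs over it. It may use random choices and unlimited computation. On each problem of the class considered it must report $\rho^*$ with probability at least $3/4$, whichever optimal points it receives. Its *cost* is the largest number of programs that it solves.

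In all the examples below, $\alpha=\beta=0$ and $X$ is the vertex set of a polytope with integer vertices. The cost is always at least one, as is seen from the ratio $x_1/x_2$ on one-point sets. We may therefore disregard parameter ranges in which the asserted lower bound is bounded by a constant.

The construction begins in the plane of the pairs $(C,D)=(c(x),d(x))$. Fix positive integers $k$ and $r$, and put

$$\text{(5.1)}\qquad H=3r+4,\qquad D_0=r,\qquad D_{i+1}=\lceil(1+1/r)D_i\rceil.$$

For a binary word $\sigma$ of length $j$, $1\le j\le k$, define

$$\text{(5.2)}\qquad \rho_\sigma=\sum_{l=1}^j(1+2\sigma_l)H^{k-l},\qquad W_\sigma=\bigl\{(\rho_\sigma D,\,D):\ D\in\{D_{j-1},D_{2k-j}\}\bigr\}.$$

Extending a word increases $\rho_\sigma$, and distinct words of length $k$ have distinct values.

**LEMMA 5:** Let $\psi$ be a linear function on the plane. Every word of length less than $k$ has a one-digit extension $\sigma$ such that

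$$\max_{W_\sigma}\psi\ge\max_{W_{\sigma'}}\psi\quad\text{for all extensions }\sigma'\text{ of }\sigma.$$

**PROOF:** Write $\psi(\rho D,D)=D\,\ell(\rho)$, where $\ell(\rho)=u\rho+v$. Let $j$ be the length of the two one-digit extensions. Their values $\rho_\sigma$ differ by $2H^{k-j}$, so one of them has $|\ell(\rho_\sigma)|\ge|u|H^{k-j}$. Choose this one.

For a proper extension $\sigma'$,

$$0<\rho_{\sigma'}-\rho_\sigma<\frac{3H^{k-j}}{H-1}=\frac{H^{k-j}}{r+1},$$

and so

$$\ell(\rho_{\sigma'})\le\ell(\rho_\sigma)+\frac{|\ell(\rho_\sigma)|}{r+1}.$$

The points of $W_{\sigma'}$ have $D_j\le D\le D_{2k-j-1}$. If $\ell(\rho_\sigma)\ge0$, then

$$D\,\ell(\rho_{\sigma'})\le(1+1/r)D\,\ell(\rho_\sigma)\le D_{2k-j}\,\ell(\rho_\sigma).$$

If $\ell(\rho_\sigma)<0$, then

$$D\,\ell(\rho_{\sigma'})\le\frac r{r+1}D\,\ell(\rho_\sigma)\le D_{j-1}\,\ell(\rho_\sigma).\qquad\text{Q.E.D.}$$

Suppose next that each $\sigma$ is assigned a nonempty set $X_\sigma\subseteq\{0,\dots,\Delta\}^n$ whose points satisfy $(c(x),d(x))\in W_\sigma$. Say that $\sigma$ *screens* a vector $w$ if

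$$\max_{X_\sigma}w^Tx\ge\max_{X_{\sigma'}}w^Tx\quad\text{for all extensions }\sigma'\text{ of }\sigma.$$

**LEMMA 6:** Let $V$ be a linear space of functionals that separates the points of $\bigcup X_\sigma$. Suppose that, for each $w\in V$, every word of length less than $k$ has a one-digit extension that screens $w$. Then a procedure that submits only functionals from $V$ has cost at least $k/4$.

**PROOF:** Choose $\omega\in\{0,1\}^k$ uniformly. Let $X$ be the vertex set of the convex hull of the sets $X_\sigma$, where $\sigma$ runs over the nonempty prefixes of $\omega$. Then $\rho^*=\rho_\omega$.

For each $w\in V$ fix a perturbation $w'\in V$, independent of $\omega$, that is one-to-one on the finite set $\bigcup X_\sigma$ and preserves all strict inequalities between values of $w$ there. The answer to $w$ will be the maximizer of $w'$. This is a vertex, and it is optimal for $w$.

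Fix the random choices of a procedure of cost $N$. At each submission, disclose further digits of $\omega$, one at a time, until the disclosed word screens $w'$ or has length $k$. Each new digit achieves this with conditional probability at least $1/2$. On average, therefore, at most two digits are disclosed per submission. The answer is determined by the disclosed word, and the remaining digits are still uniformly distributed.

By Markov's inequality, all $k$ digits are disclosed with probability at most $2N/k$. If some digit is undisclosed, the reported value equals $\rho_\omega$ with conditional probability at most $1/2$. The probability of a correct report is thus at most $1/2+N/k$. Averaging over the random choices gives $N\ge k/4$. Q.E.D.

To fit the examples into the available coordinates, take integers $B\ge2$ and $\nu\ge r$, and choose

$$\text{(6.1)}\qquad k=\left\lfloor\frac{\nu\ln B}{10\ln H}\right\rfloor.$$

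We have $D_{i+1}\le(1+2/r)D_i$, $H\ge7$ and $1\le\rho_\sigma<H^k\le B^{\nu/10}$. All the points in (5.2) consequently satisfy

$$\text{(6.2)}\qquad D\le re^{4k/r}\le rB^{\nu/(4r)},\qquad 0<D\le C<\nu B^{0.35\nu}\le B^\nu.$$

We first dispose of the parametric methods.

**THEOREM 3:** Let $n\ge2$ and $\Delta\ge1$, and let $\nu$ be the largest integer with $2\nu\le n$ and $(\Delta+1)^{\nu-1}\le U$. A procedure that submits only functionals in the span of $c$ and $d$ has cost $\Omega(\nu\log(\Delta+1))$, even on the problems of Theorem 1.

**PROOF:** Take $B=\Delta+1$ and $r=1$. Represent $(C,D)$ by the $\nu$ base-$B$ digits of $C$ and the $\nu$ digits of $D$, as (6.2) permits, and set any other coordinates to zero. Then $C=c(x)$ and $D=d(x)$ for vectors $c,d$ with integer entries between $0$ and $U$.

Let $X_\sigma$ consist of the representations of the points of $W_\sigma$. The span of $c$ and $d$ separates all these points, and Lemma 5 supplies the screening hypothesis. Lemma 6 and (6.1) give the result. Q.E.D.

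For example, with zero-one variables and $n$-bit coefficients, every parametric method requires $\Omega(n)$ programs, while Theorem 1 requires $O(n/\log n)$.

To deal with arbitrary functionals, we give each point of the plane many representations.

**THEOREM 4:** Let $n\ge3$, $\Delta\ge n^2$ and $1\le U\le\infty$. Every procedure has cost

(i) $\Omega(q\log\Delta/\log(1+q))$ on the problems of Theorem 1;

(ii) $\Omega(q\log\Delta)$ on the problems of height at most $\Delta$ whose denominator is required only to be positive on $X$.

**PROOF:** Since $q\le n\le\sqrt\Delta$, we may suppose that $\Delta$ exceeds a suitable absolute constant. Put

$$B=\lfloor\Delta^{1/4}\rfloor,\qquad\nu=\max\{1,\lfloor(q-1)/2\rfloor\}.$$

Then $\nu\ge q/4$ and $2\nu+1\le n$. Also $1+B+\dots+B^{\nu-1}\le U$. This is clear for $\nu=1$, and otherwise follows from $B^\nu\le(n\Delta)^{q-1}<U$. Take $r=\nu$ in case (i) and $r=1$ in case (ii). The number $k$ in (6.1) then has the order asserted.

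Let $u^1,\dots,u^\nu$ be the unit vectors of $\mathbb R^\nu$. The real solutions of $\sum_iB^{i-1}\xi_i=C$ are the vectors

$$\text{(7.1)}\qquad \xi=CB^{1-\nu}u^\nu+\sum_{i=1}^{\nu-1}z_i\,(Bu^i-u^{i+1}).$$

For an integer $C$ with $0\le C<B^\nu$, one solution is its vector of base-$B$ digits. The values of $z$ that make $\xi$ integral therefore include a translate of $\mathbb Z^{\nu-1}$. If all $|z_i|\le k$, then all $|\xi_i|\le h$, where $h=(B+1)k$. Moreover $2h\le\Delta$, because $k\le n\ln\Delta/40$ and $n\le\sqrt\Delta$.

Write $\mathbf 1$ for the vector of $\nu$ ones, and represent $(C,D)$ by

$$x=(\xi+h\mathbf 1,\ D,\ h)\quad\text{in case (i)},\qquad x=(\xi+h\mathbf 1,\ \xi'+h\mathbf 1,\ h)\quad\text{in case (ii)}.$$

Here $\xi'$ is formed from $D$ as in (7.1), with parameters of its own. Any unused coordinates are zero. In case (i), (6.2) gives $D\le\nu B^{1/4}\le\Delta$. All coordinates thus lie in $[0,\Delta]$ when the parameters are at most $k$ in absolute value.

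Let $c$ have the entries $1,B,\dots,B^{\nu-1}$ on the first block, minus their sum on the coordinate $h$, and zeros elsewhere. In case (ii) define $d$ likewise on the second block. In case (i) let $d$ be the unit vector of the coordinate $D$, so that $d\ge0$. Then $c(x)=C$ and $d(x)=D$, and all coefficients are at most $U$ in absolute value.

In either case the representations have the form

$$\text{(7.2)}\qquad x=x^0+F(C,D)+\sum_iz_iv^i,$$

where $F$ is a linear map and $x^0,v^i$ are fixed vectors. For $\sigma$ of length $j$, let $X_\sigma$ consist of all integer points (7.2) with $(C,D)\in W_\sigma$ and all $|z_i|\le k-j+1$.

Given any $w$ and any word of length less than $k$, choose its extension $\sigma$ by Lemma 5, applied to $\psi=w^TF$. Let $j$ be the length of $\sigma$, and take the point of $W_\sigma$ that maximizes $\psi$. A closed interval of length one meets every translate of $\mathbb Z$. This point therefore has an integral representation with

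$$k-j\le|z_i|\le k-j+1,\qquad z_i\,w^Tv^i\ge0\qquad\text{for every } i.$$

Hence

$$\text{(7.3)}\qquad \max_{X_\sigma}w^Tx\ \ge\ w^Tx^0+\max_{W_\sigma}\psi+(k-j)\sum_i|w^Tv^i|.$$

For a proper extension $\sigma'$, the points of $X_{\sigma'}$ have all $|z_i|\le k-j$. By Lemma 5, their values $w^Tx$ do not exceed the right side of (7.3). Thus $\sigma$ screens $w$, and Lemma 6 applies with $V=\mathbb R^n$. Q.E.D.

When $\Delta\ge n^2$, $\log(n\Delta)$ and $\log\Delta$ have the same order. Theorem 1 and Remark 2 may then be combined with Theorems 3 and 4.

**THEOREM 5:** Let $n\ge3$, $\Delta\ge n^2$ and $1\le U\le\infty$. For problems (1.1) of height at most $\Delta$, with denominator positive on $X$, the least possible cost is as follows.

| Denominator | Functionals permitted | Number of linear programs |
|---|---|---|
| (i) $d\ge0,\ \beta\ge0$ | all | $\Theta\bigl(q\log\Delta/\log(1+q)\bigr)$ |
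| (ii) $d\ge0,\ \beta\ge0$ | span of $c$ and $d$ | $\Theta(q\log\Delta)$ |
| (iii) coefficients of any sign | all | $\Theta(q\log\Delta)$ |

The implied constants are absolute. Each order is attained by a deterministic procedure and cannot be lowered by randomization.

## CONCLUSION

For an explicitly given polyhedron whose constraints may be altered freely, the two programs of [1] remain the shorter reduction, and they also allow the denominator to change sign. The results above apply when the constraints must be kept, as with integer variables or a special-purpose solver. For real coefficients, a positive denominator and height $\Delta\ge n^2$, the number of programs then needed has order $n\log\Delta$ in general. It falls to $n\log\Delta/\log n$ when the denominator has nonnegative coefficients.

Theorems 1–3 hold for every $\Delta$. We have not determined the exact order when $\Delta<n^2$, and in particular for zero-one variables.

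## ACKNOWLEDGMENT

The trial beyond the Newton point in (B), and the use of $\rho^*d-c$ to measure progress, are adapted from [3]. The decrease of the denominator in a plain failure is a form of the basic inequality in Radzik's analysis [9]. Lemma 4 is a variant of Goemans's lemma. The gradual disclosure of a hidden instance in Lemma 6 is a standard method for oracle lower bounds; see [8].
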